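# EVENTUAL UNIQUENESS OF FINITE NORMAL AND POISSON MIXTURE FITS TO A COMPACTLY SUPPORTED MIXING DISTRIBUTION

Claude

*Autonomous unpublished manuscript*

For unit-variance normal mixtures and for Poisson mixtures, the Kullback–Leibler divergence from a given mixture to the mixtures with $m$ components is shown to have exactly one local minimum once $m$ is large. The true mixing distribution need only lie in a compact interval (of positive means, in the Poisson case). For normal mixtures it suffices that $m$ exceed a constant times the squared length of the interval, and this order is sharp. For exponential mixtures whose means may differ by a factor of 2, uniqueness can fail at every $m\ge2$. Finally, suppose the normal means are restricted to a compact interval carrying the true mixing distribution. Then, with probability tending to 1, the sample likelihood has exactly one local maximum at the number of components selected by BIC, whether or not the true number is finite.

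*Key words and phrases.* Mixture distribution, misspecified model, local maximum, Kullback–Leibler projection, BIC.

## 1. Introduction

Let $p(y,\theta)$, $\theta\in\Theta\subset\mathbb R$, be densities relative to a measure $\mu$, and write $p_F(y)=\int p(y,\theta)\,dF(\theta)$. Let $\mathcal F_m$ be the set of distributions on $\Theta$ with at most $m$ support points, or *components*, under the weak topology. For a sample $Y_1,\dots,Y_n$ from $p_*=p_{F^*}$, the estimator $\hat F_m$ maximizes $l_n(F)=\sum_i\log p_F(Y_i)$ over $\mathcal F_m$. Its population counterpart $F_m^*$ minimizes

$$K(F^*,F)=\int p_*\log(p_*/p_F)\,d\mu$$

over the same set. We denote by $m^*\le\infty$ the number of support points of $F^*$.

Leroux (1992) proved that $F_m^*$ exists and that $\hat F_m$ converges to it, provided it is unique. Uniqueness is immediate for $m\ge m^*$, and he regarded the remaining case as very hard. Yet that case includes every $m$ when $F^*$ is not finite.

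Over all mixing distributions the log-likelihood is concave, and uniqueness is treated by Lindsay (1983) and Lindsay and Roeder (1993). The set $\mathcal F_m$ is not convex. Jin, Zhang, Balakrishnan, Wainwright and Jordan (2016) found suboptimal population maxima for normal mixtures with fixed weights. Balanov and Bendory (2026) showed that in one dimension free weights remove them if $m\ge m^*$. For $m<m^*<\infty$ they proved that the stationary mixtures are finite in number. We know of no uniqueness theorem for general $F^*$ with $2\le m<m^*$.

There are analogues in two other subjects. Optimal scalar quantizers are unique for log-concave densities [Trushkin (1982), Kieffer (1983)]. Best $L^2$ rational approximants to the Cauchy transform of a measure are unique if the measure is positive with short support [Baratchart and Wielonsky (1993)], or if it has a regular density on an interval and the degree is large [Baratchart and Yattselev (2009)]. Our results require neither a density nor a short support.

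Section 2 describes the results and the method. Section 3 gives the theorems and proofs, first for the population problem and then for the sample likelihood.

## 2. Fixing the number of components

Suppose $F^*$ lies in a compact interval of length $L$, interior to $\Theta$. For unit-variance normal mixtures, Theorem 1 shows that $K(F^*,\cdot)$ has a single local minimum on $\mathcal F_m$ whenever $m\ge C_0L^2$, where $C_0$ is an absolute constant. For Poisson mixtures the same holds beyond a threshold depending only on the interval. Thus $\hat F_m$ has a well-defined limit although the model is wrong.

EXAMPLE. By Theorem 2, if $L\ge\sqrt{2m+1}+2$ and $m\ge2$, some normal mixture with $m+1$ components has two best $m$-component approximations. In particular, three means spread over $4.24$ standard deviations can leave the best two-component fit undetermined. For exponential mixtures the same happens for every $m\ge2$ with all means in $[1,2]$.

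The maximum-penalized-likelihood estimator of Leroux (1992) is $\hat F_{\hat m_n}$, where $\hat m_n$ maximizes $l_n(\hat F_m)-a_{mn}$. We consider deterministic penalties such that, for some $c>0$ and every $m$,

$$a_{m+1,n}-a_{mn}\ge c\log n,\qquad a_{mn}=o(n).\tag{1}$$

These include BIC. For finite $m^*$, consistency of $\hat m_n$ is studied by Keribin (2000) and Gassiat and van Handel (2013). If $m^*=\infty$, then $\hat m_n\to\infty$, so the threshold of Theorem 1 is eventually passed.

Theorem 3 concerns normal means restricted to a compact interval carrying $F^*$. It shows that, with probability tending to 1, the likelihood equations of the selected model have just one solution with $\hat m_n$ components. Any run of the EM algorithm in that model which converges to a distribution with $\hat m_n$ components has then found the global maximum.

The proofs compare the residual of a fit with the curvature of $\mathcal F_m$ at that fit. Both depend strongly on $F^*$, but their product is at most of order $L^2/m$. The reason is that the gradient function at a stationary point is an entire function with $2m$ zeros in the interval. Dividing out one of them reduces its norm by a factor of order $\sqrt m$.

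## 3. Uniqueness results

Each of the following families is parametrized by its mean $\theta$ and has variance $V(\theta)$.

EXAMPLE 1 (Normal mean). $p(y,\theta)=\phi(y-\theta)$, where $\phi$ is the standard normal density, $\Theta=\mathbb R$ and $V=1$.

EXAMPLE 2 (Poisson). $p(y,\theta)=\theta^ye^{-\theta}/y!$, $\Theta=[0,\infty)$ and $V(\theta)=\theta$.

EXAMPLE 3 (Exponential). $p(y,\theta)=\theta^{-1}e^{-y/\theta}$, $\Theta=(0,\infty)$ and $V(\theta)=\theta^2$.

Throughout, $F^*$ is carried by an interval $I=[a,b]$ in the interior of $\Theta$, and $L=b-a>0$. Conditions 1–5 of Leroux (1992) then hold. By his Lemma 3, $K_m=\inf_{\mathcal F_m}K(F^*,\cdot)$ is attained. Zeros are always counted with multiplicity.

A *list* $t=(t_1,\dots,t_k)$ consists of $|t|=k$ points of $I$, with repetitions allowed. Put $\pi_t(z)=\prod_i(z-t_i)$. Let $T_t$ be the $k$-dimensional space of functionals spanned by the divided differences $u\mapsto u[t_1,\dots,t_i]$, $i\le k$. For such a functional $\nu$, or a signed measure $\nu$, put $p_\nu(y)=\nu(p(y,\cdot))$. Given a distribution $F$, define

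$$\|\nu\|_F^2=\int\frac{p_\nu^2}{p_F}\,d\mu,\qquad u_\nu(x)=\int p(y,x)\frac{p_\nu(y)}{p_F(y)}\,d\mu(y).$$

The subscript $F$ is dropped when it is clear. The function $D_F=u_{F^*-F}$ is the population version of Lindsay's gradient function. A finite distribution $F$ on the interior of $\Theta$ is *stationary* if $D_F$ and $D_F'$ vanish on its support.

### 3.1. Stationary distributions

The variation-diminishing property of exponential families [Karlin (1968), Chapter 5], applied first to $\nu$ and then to $p_\nu/p_F$, gives two facts. They hold on any open subinterval of $\Theta$ where $u_\nu$ is finite.

(V1) Let $\nu\ne0$ be a signed measure with compact support in the interior of $\Theta$ and with $k$ sign changes. Then $u_\nu$ has at most $k$ zeros. If it has $k$, then to the left of them it has the first sign of $\nu$.

(V2) If $0\ne\nu\in T_t$, then $u_\nu$ has at most $|t|-1$ zeros.

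For finite normal mixtures, the count in the next lemma appears in Balanov and Bendory (2026), Proposition 3.1.

**LEMMA 1.** (i) *Let $F\in\mathcal F_m$ have support in the interior of $\Theta$. If $F\ne F^*$ and $D_F$ has at least $2m$ zeros there, then $F$ has exactly $m$ components, all in $(a,b)$, and $m<m^*$.*

(ii) *A local minimizer of $K(F^*,\cdot)$ on $\mathcal F_m$ either equals $F^*$ or is stationary with exactly $m$ components.*

PROOF. (i) By (V1), $F^*-F$ has at least $2m$ sign changes. Its negative part is carried by at most $m$ points. Its sign pattern must therefore be $+,-,+,\dots,-,+$ with $m$ negative atoms, which gives all the assertions.

(ii) If the minimizer $F$ has fewer than $m$ components, we argue as in Leroux (1992), Lemma 3. Adding a small mass at $x$ shows that $D_F(x)\le0$. Hence $\|F^*-F\|^2=\int D_F\,dF^*\le0$. If $F$ has $m$ interior components, differentiation shows that it is stationary.

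It remains to exclude a Poisson minimizer $F=\alpha\delta_0+F_+$ with $m\ge2$ components and $\alpha>0$. Such a minimizer has $D_F(0)=0$ and $D_F'(0)\le0$, so $p_*(0)=p_F(0)$ and $p_*(1)\le p_F(1)$. Since $D_F$ has $2m-2$ positive zeros, $p_*-p_F$ changes sign at least $2m-2$ times on $y\ge1$. There it equals $\int x^ye^{-x}\,d(F^*-F_+)/y!$. As a function of real $y$, this integral has at most $2m-2$ zeros, and if it has that many it is positive to the left of them. Thus $p_*(1)>p_F(1)$, a contradiction. □

### 3.2. The curvature of $\mathcal F_m$

In this section and the next, the family is normal or Poisson. Fix $F=\sum_{j=1}^m\alpha_j\delta_{\theta_j}$, with $\alpha_j>0$ and $\theta_1<\dots<\theta_m$ in $I$.

Let $\mathcal H$ be the Hilbert space of transforms $u(z)=\int h(y)p(y,z)\,d\mu(y)$ with $\|u\|^2=\int h^2p_F\,d\mu<\infty$. Then $\nu(u)=\langle u,u_\nu\rangle$, so $\|\nu\|_F$ is the norm of $\nu$ as a functional on $\mathcal H$. Parseval's identity for Hermite or Charlier polynomials gives

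$$\|u\|^2=\int\sum_{k\ge0}\frac{V(\theta)^k}{k!}u^{(k)}(\theta)^2\,dF(\theta)=\int E\bigl|u\bigl(\theta+\sqrt{V(\theta)}\,\zeta\bigr)\bigr|^2\,dF(\theta),\tag{2}$$

where $\zeta$ is complex normal with $E|\zeta|^{2k}=k!$. The space $\mathcal H$ consists of all entire functions, real on $\mathbb R$, for which (2) is finite. For a single normal component this is the space of Bargmann (1961).

Let $N_t$ be the subspace of functions divisible by $\pi_t$, so that $N_t^\perp=\{u_\nu:\nu\in T_t\}$. For $x\in I$ put

$$\kappa_t(x)=\sup\{|(u/\pi_t)(x)|:u\in N_t,\ \|u\|\le1\}>0.$$

For the list $(\theta_1,\theta_1,\dots,\theta_m,\theta_m)$ we write $T_F$, $N_F$ and $\kappa_F$. Its polynomial is $\pi^2$, where $\pi(z)=\prod_j(z-\theta_j)$. The next three lemmas assume that

$$m\ge2\quad\text{and}\quad L\le r/12,\qquad\text{where } r=\sqrt{mV(a)}/21.\tag{3}$$

**LEMMA 2.** (i) *If $u\in\mathcal H$ has at least $2m-1$ zeros in $I$, one of which is $x$, then $\|u/(z-x)\|\le\|u\|/r$.*

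(ii) *If $u\in N_F$, then $|u|\le(L/r)^{2m}\|u\|$ on $I$.*

PROOF. (i) Let $v=u/(z-x)$. Fix $\theta=\theta_j$ and put $g(\zeta)=v(\theta+\sqrt{V(\theta)}\,\zeta)$, scaled so that $E|g|^2=1$. The Cauchy–Schwarz inequality, applied to the Taylor series, gives $|g(\zeta)|\le e^{|\zeta|^2/2}$.

The function $g$ has at least $m$ zeros $\zeta_1,\dots,\zeta_m$ of modulus at most $\sqrt m/18$. Apply the maximum principle to $g/\prod_i(\zeta-\zeta_i)$ on $|\zeta|\le\sqrt m$. This gives

$$|g(\zeta)|\le e^{m/2}(3/17)^m\le\tfrac12\qquad\text{for }|\zeta|\le\sqrt m/9.$$

So at least $3/4$ of $E|g|^2$ comes from $|\zeta|>\sqrt m/9$, where $|z-x|\ge\sqrt{mV(a)}/18$. Since $\sqrt3/36>1/21$, the inequality holds for each $\theta_j$ in (2).

(ii) For some $\theta_j$ the expectation in (2) is at most $\|u\|^2$. The same argument, with all $2m$ zeros, bounds $|u|$ on $I$ by $e^{m/2}(2L/\sqrt{mV(a)})^{2m}\|u\|$. □

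A related use of complex zeros, to bound the number of components of the unconstrained estimator, is made by Polyanskiy and Wu (2020).

**LEMMA 3.** *There is a function $\omega=\pi^2f\in N_F$ with $\|\omega\|=1$ and $\kappa_F\le2f$ on $I$.*

PROOF. Let $\omega$ be the unit vector in $N_F$ with $f(a)=\kappa_F(a)$. Any unit vector $u\in N_F$ can be written as $\langle u,\omega\rangle\omega+(z-a)u_1$ with $u_1\in N_F$. By Lemma 2, $\|u_1\|\le1/r$. Hence $\kappa_F\le|f|+(L/r)\kappa_F$ on $I$. In particular $f$ has no zero in $I$, so it is positive there. □

Put

$$w_j=\tfrac12\alpha_j\omega''(\theta_j)>0,\qquad S=\sum_j1/w_j.$$

The ratio $S/r^2$ will serve as the curvature. Part (i) below imitates the bound on the ratio of successive norms of monic orthogonal polynomials. Part (ii) has the form of Federer's (1959) criterion for positive reach.

**LEMMA 4.** *Let $G$ be a distribution on $I$, and put $\chi=\|G-F\|_F$ and $s=\int\omega\,dG$.*

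(i) *We have $s\le3L\chi/r+L^2/S$.*

(ii) *If $G\in\mathcal F_m$, then $s\le2S\chi^2/r^2$.*

PROOF. Let $R(z)=\sum_jc_j/(z-\theta_j)$ and $|c|=\sum_j|c_j|$. The functions $\omega R$ and $\omega R^2$ are entire. By Lemma 2 and direct evaluation,

$$\|\omega R\|\le\frac{|c|}r,\qquad\|\omega R^2\|\le\frac{|c|^2}{r^2},\qquad\int\omega R\,dF=0,\qquad\int\omega R^2\,dF=\sum_jw_jc_j^2.\tag{4}$$

(i) Take $c_j=1/w_j$. Then $(z-a)R=S+\sum_jc_j(\theta_j-a)/(z-\theta_j)$. Since $\omega\ge0$ on $I$, (4) and the Cauchy–Schwarz inequality give

$$Ss-\frac{SL\chi}r\le\int(x-a)\omega R\,dG\le L\,s^{1/2}\Bigl(S+\frac{S^2\chi}{r^2}\Bigr)^{1/2}.$$

Thus $s\le L\chi/r+s/2+\tfrac12L^2(1/S+\chi/r^2)$, which implies (i).

(ii) Let $\tilde\pi$ be a monic real polynomial of degree $m$ vanishing on the support of $G$, and take $R=\tilde\pi/\pi-1$. Both $\omega(1+R)=f\pi\tilde\pi$ and $\omega R(1+R)=f\tilde\pi(\tilde\pi-\pi)$ vanish on that support. Therefore (4) gives

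$$s=-\int\omega R\,dG\le\frac{\chi|c|}r,\qquad\frac{|c|^2}S\le\sum_jw_jc_j^2\le\chi\Bigl(\frac{|c|}r+\frac{|c|^2}{r^2}\Bigr).$$

If $S\chi/r^2\le1/2$, the second relation yields $|c|\le2S\chi/r$, and the first then yields (ii). Otherwise $s\le\chi\|\omega\|\le2S\chi^2/r^2$. □

### 3.3. Uniqueness of the best approximation

Two fits will be compared through the identity

$$\int D_F\,dG+\int D_G\,dF=\int\frac{p_*(p_G-p_F)^2}{p_Fp_G}\,d\mu.\tag{5}$$

Lemma 4 bounds the left side from above. The next lemma bounds the right side from below.

**LEMMA 5.** *There is a number $m_0$ with the following property. Let $m\ge\max(m_0,2)$. Then (3) holds. Moreover, if $F$ and $G$ have $m$ components in $I$, and $\|F^*-F\|_F$ and $\|F^*-G\|_G$ are at most $2(L/r)^{2m}$, then*

$$\int\frac{p_*p_\nu^2}{p_Fp_G}\,d\mu\ge\frac18\bigl(\|\nu\|_F^2+\|\nu\|_G^2\bigr)\qquad\text{for }\nu\in T_t,\ |t|\le2m.\tag{6}$$

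*For normal mixtures $m_0=C_0L^2$, with $C_0$ an absolute constant. For Poisson mixtures $m_0$ depends only on $a$ and $b$.*

PROOF. It suffices to find a set $B$, not depending on $F$, such that

$$\text{(a)}\ \int_Bp_\nu^2/p_F\,d\mu\ge\tfrac12\|\nu\|_F^2,\qquad\text{(b)}\ p_*\ge\tfrac12p_F\ \text{ on }B.$$

Indeed, the same then holds for $G$, and $p_*\ge(p_F+p_G)/4$ on $B$. Put $\chi=\|F^*-F\|_F$. We may assume (3) and $|t|=2m$.

*Normal case.* Translate so that $a=0$, and put $W_m(y)=\exp(m+\sqrt m|y|)$. Every distribution $F$ on $I$ satisfies $W_m^{-1}\le p_F/\phi\le W_m$. For each $C$ there is a $C'$ such that, for all $m$,

$$\int W_m^C\phi\,dy\le e^{C'm},\qquad\int_{|y|>C'\sqrt m}W_m^C\phi\,dy\le\tfrac12.\tag{7}$$

We have $p_\nu/\phi=\nu(E_y)$, where $E_y(z)=e^{yz-z^2/2}$. Cauchy's formula on $|z|=\sqrt m$ bounds the divided differences of $E_y$ of order $i$ on $I$ by $2W_m(2/\sqrt m)^i$. By (2), a monic polynomial of degree $i$ with zeros in $I$ has norm at most $(\sqrt i+L)^i$.

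Newton's formula now shows that the polynomial interpolating $E_y$ at $t$ has norm at most $16^mW_m$. Its error on $I$ is at most $2W_m(2L/\sqrt m)^{2m}$. Therefore

$$|p_\nu|\le W_m^4\phi\,\|\nu\|_F,\qquad|p_*-p_F|\le W_m^4\phi\,\{\chi+(L/r)^{2m}\}.\tag{8}$$

By (7) and (8), property (a) holds for $B=[-C'\sqrt m,C'\sqrt m]$, whatever the value of $\chi$. On this set

$$|p_*/p_F-1|\le C^m\{\chi+(L/r)^{2m}\}.\tag{9}$$

The constants are absolute. Hence (b) holds when $L/r$ is below an absolute constant.

*Poisson case.* Here constants depend on $a$ and $b$. Put $k=2m$, $\delta=a/(2b)$ and $B=\{y\le(1+\delta)k\}$. Write $M_y(\nu)=y!\,p_\nu(y)=\nu(z^ye^{-z})$. Since $e^{-b}a^y\le y!\,p_F(y)\le b^y$, we have

$$|M_j(\nu)|\le(j!\,b^j)^{1/2}\|\nu\|_F.$$

By Newton's formula, the absolute coefficients of the polynomial interpolating $z^y$ at $t$ sum to at most $\sum_i\binom yib^{y-i}(1+b)^i=(1+2b)^y$. So $|M_y(\nu)|\le C^y\sqrt{k!}\,\|\nu\|_F$ for $\nu\in T_t$ and $y\ge k$. It follows that

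$$\sum_{y\notin B}\frac{p_\nu(y)^2}{p_F(y)}\le\|\nu\|_F^2\sum_{y\notin B}\frac{C^yk!}{y!}\le\|\nu\|_F^2\sum_{y\notin B}\bigl(Ck^{-\delta/(1+\delta)}\bigr)^y.$$

This proves (a) for large $k$.

For (b), the bound $\chi\le(C/\sqrt k)^k$ gives $|M_j(F^*-F)|\le C^kk^{-\delta k/2}$ for $j\le(1-\delta)k$. For $y\in B$, let $Q_y$ be the Taylor polynomial of $z^y$ about $a$ of degree $\lfloor(1-\delta)k\rfloor$. Its absolute coefficients sum to at most $(1+2a)^y$. For $x\in I$,

$$1-Q_y(x)/x^y=\Pr\{\operatorname{Bin}(y,1-a/x)>(1-\delta)k\}.$$

This tends to 0 uniformly as $k\to\infty$, because $(1+\delta)(1-a/b)<1-\delta$. Hence, uniformly on $B$,

$$|p_*(y)-p_F(y)|\le o(1)\{p_*(y)+p_F(y)\}+C^kk^{-\delta k/2}/y!.$$

The last term is $o(p_F(y))$, so (b) follows. □

**THEOREM 1.** *Consider normal or Poisson mixtures, and let $m\ge m_0$, with $m_0$ as in Lemma 5. For every $F^*$ on $I$, the function $K(F^*,\cdot)$ has exactly one local minimizer $F_m^*$ on $\mathcal F_m$.*

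*If also $m\le m^*$, then $F_m^*$ is the only stationary distribution with $m$ components, and the Hessian of $K$ in the $2m-1$ free parameters is positive definite there.*

PROOF. For $m\ge m^*$, Lemma 1 leaves only $F^*$. At $m=m^*$ the Hessian is the Fisher information, which is nonsingular by (V2). These facts do not need $m\ge m_0$. For $m=1$ the only stationary point is the mean of $F^*$, and the second derivative there is $1/V$.

Let $2\le m<m^*$, and let $F$ be stationary with $m$ components. These lie in $(a,b)$ by Lemma 1. Put $\chi=\|F^*-F\|_F$. Since $D_F\in N_F$ and $\|D_F\|=\chi$, Lemma 3 gives $|D_F|\le2\chi\omega$ on $I$. As $\chi^2=\int D_F\,dF^*$, Lemma 2(ii) yields

$$\chi\le2\int\omega\,dF^*\le2(L/r)^{2m}.\tag{10}$$

By Lemma 4(i), the first inequality also gives $\chi\le\chi/2+2L^2/S$, that is, $\chi S\le4L^2$. Lemma 4(ii) now shows that, for every $G\in\mathcal F_m$ on $I$,

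$$\int D_F\,dG\le\frac{16L^2}{r^2}\|G-F\|_F^2\le\frac19\|G-F\|_F^2.\tag{11}$$

Suppose $G$ is also stationary with $m$ components. Add (11) to the same inequality with $F$ and $G$ exchanged, and use (5). By (10), inequality (6) applies to $\nu=G-F$. Since $1/9<1/8$, we get $G=F$. With Lemma 1(ii), this proves both uniqueness assertions.

Finally, let $F_\varepsilon$ move along a line in the parameters, with derivative $\nu\in T_F\setminus\{0\}$ at $F_0=F$. By (6) and (11), the second derivative of $K(F^*,F_\varepsilon)$ at 0 is

$$\int\frac{p_*p_\nu^2}{p_F^2}\,d\mu-\frac{d^2}{d\varepsilon^2}\int D_F\,dF_\varepsilon\Big|_{\varepsilon=0}\ge\Bigl(\frac14-\frac29\Bigr)\|\nu\|^2>0.\qquad□$$

Theorem 2 of Leroux (1992) now gives $\hat F_m\to F_m^*$ almost surely for every $m\ge m_0$. For $m_0\le m\le m^*$, the nonsingular Hessian permits the usual Taylor expansion for misspecified models [White (1982)]. The estimated weights and ordered support points are therefore asymptotically normal at rate $n^{-1/2}$.

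### 3.4. Failure of uniqueness

The next result shows that the order $L^2$ is sharp for normal mixtures. It also shows that Theorem 1 is false for exponential mixtures.

**THEOREM 2.** *Let $m\ge2$. For normal or Poisson mixtures assume $L\ge(\sqrt{2m+1}+2)\sqrt{V(a)}$, and for exponential mixtures assume $b\ge2a$. Then for some $F^*$ on $I$ with $m+1$ components, $K(F^*,\cdot)$ has at least two global minimizers on $\mathcal F_m$.*

PROOF. Take points $\xi_1<\dots<\xi_{m-1}<x_1<x_0<x_2$ in $I$, with $x_2<2a$ in the exponential case. Let $F_0$ be uniform on the $\xi_j$, and use the inner product of $\|\cdot\|_{F_0}$. Let $T$ be spanned by the values and first derivatives at the $\xi_j$. Let $v_i$ be the unit vector along the part of $\delta_{x_i}$ orthogonal to $T$. We first choose the points so that

$$|\langle v_0,v_1\rangle|<\tfrac12,\qquad|\langle v_0,v_2\rangle|<\tfrac12,\qquad\langle v_1,v_2\rangle>0.\tag{12}$$

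Put $k=2m-2$ and $s=(x-a)/\sqrt{V(a)}$. If $F_0$ were $\delta_a$, then $\langle\delta_x,\delta_{x'}\rangle$ would be $\sum_j\gamma_j(ss')^j$. Here $\gamma_j=1/j!$ in the normal and Poisson cases, and $\gamma_j=1$ in the exponential case.

Let the $\xi_j$ and $x_1$ tend to $a$. The divided differences spanning $T$ tend to the derivatives at $a$ of order less than $k$. Modulo $T$, $\delta_{x_1}$ is a positive multiple of a divided difference of order $k$. By dominated convergence,

$$\langle v_i,v_j\rangle\to\frac{g(s_is_j)}{\{g(s_i^2)g(s_j^2)\}^{1/2}}>0,\qquad g(w)=\sum_{h\ge k}\frac{\gamma_h}{\gamma_k}w^{h-k},\qquad s_1=0.$$

In the exponential case $g(w)=1/(1-w)$, and we take $s_0=0.9$ and $s_2$ close to 1. In the other cases take $s_0=\sqrt{k+3}$ and $s_2=s_0+2$. The first four terms of $g(s_0^2)$ are each at least 1, so $g(s_0^2)>4$. Also $g(w)=k!\,w^{-k}e^w\Pr\{\operatorname{Poisson}(w)\ge k\}$, and this probability is at least $1/2$ for $w\ge k$. The limit of $\langle v_0,v_2\rangle$ is therefore at most $2e^{-2}$. Thus (12) can be arranged, and we now fix the points.

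Let $G_\beta=(1-\beta)\delta_{x_1}+\beta\delta_{x_2}$ and $F^*=(1-\varepsilon)F_0+\varepsilon G_\beta$. Suppose the minimizer is unique for all $\varepsilon,\beta\in(0,1)$. For $\beta\in\{0,1\}$ it is $F^*$ itself. By Lemma 1 it always has exactly $m$ components, all in $I$.

Since $K$ is jointly continuous on distributions on $I$, the minimizer is continuous in $\beta$, and so is its largest support point. That point moves from $x_1$ to $x_2$, so it equals $x_0$ for some $\beta(\varepsilon)$. Call this minimizer $F_\varepsilon$. Let $\varepsilon\to0$ along a sequence on which $G_{\beta(\varepsilon)}$ converges to some $G$.

The part of $G$ orthogonal to $T$ is $v=c_1v_1+c_2v_2$, with $c_1,c_2\ge0$ not both 0. If $c_i$ is the larger coefficient, (12) gives

$$\langle v,v_i\rangle\ge c_i>|\langle v,v_0\rangle|.\tag{13}$$

Let $\nu$ be the projection of $G-F_0$ on $T+\mathbb R\delta_{x_i}$. Its coefficient of $\delta_{x_i}$ is positive, and its total mass is $\langle\nu,F_0\rangle=0$. Hence $\nu$ is the initial derivative of a path in $\mathcal F_m$ that starts at $F_0$ and is linear in the parameters. Along this path we may use dominated convergence, because $0\le p\log(p/q)-p+q\le(p-q)^2/q$. This gives

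$$\limsup2\varepsilon^{-2}K(F^*,F_\varepsilon)\le\|G-F_0-\nu\|^2=\|v\|^2-\langle v,v_i\rangle^2.$$

In particular $\int|p_{F_\varepsilon}-p_{F_0}|\,d\mu=O(\varepsilon)$, by Pinsker's inequality. So the weight of $F_\varepsilon$ at $x_0$ tends to 0, and its other $m-1$ components converge to those of $F_0$. The derivatives of the density in the weights and in these $m-1$ locations are linearly independent. Hence the parameters converge at rate $O(\varepsilon)$.

Along a subsequence, therefore, $(p_{F_\varepsilon}-p_{F_0})/\varepsilon\to p_{\nu'}$ pointwise, with $\nu'\in T+\mathbb R\delta_{x_0}$. By Fatou's lemma, along this subsequence,

$$\liminf2\varepsilon^{-2}K(F^*,F_\varepsilon)\ge\|G-F_0-\nu'\|^2\ge\|v\|^2-\langle v,v_0\rangle^2.$$

The last two bounds contradict (13). □

### 3.5. The likelihood at the selected number of components

From now on the family is normal and the parameter space is $I=[0,L]$. By Lemma 1, this restriction does not change $K_m$. Constants $C$ depend only on $L$.

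Theorem 1 cannot be applied directly at $m=\hat m_n$, because sampling error may exceed the population residual there. We first show that a fit can have large curvature only if one component fewer would do nearly as well.

Two published results are needed.

- On a Chebyshev space of dimension $2k$ on $I$, every nonzero finite positive measure has the same integrals as a positive measure with at most $k$ atoms [Karlin and Studden (1966), Chapter II].
- For distributions $G,G'$ on $I$, $K(G,G')\le C\int(\sqrt{p_G}-\sqrt{p_{G'}})^2\,dy$ [Jia, Polyanskiy and Wu (2023), Theorem 1].

**LEMMA 6.** *Assume (3). If $F$ has $m$ components in $I$, then*

$$K_{m-1}^{1/2}\le C\bigl(\|F^*-F\|_F+r^2/S\bigr).$$

PROOF. We begin with two properties of $\kappa_t$.

First, let $|t|\le2m-1$, and let $u$ be a unit vector attaining $\kappa_t(x)$. It is orthogonal to $N_{(t,x)}$, so it is the transform of $h=p_\nu/p_F$ for some $\nu\in T_{(t,x)}$. Integration by parts shows that $(z-x)u$ is the transform of

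$$(y-x)h-h'=(y-x+\beta(y))h-p_{z\nu}/p_F.$$

Here $\beta=(\log(p_F/\phi))'$ takes values in $I$, and $z\nu\in T_{(t,x)}$ is the functional $v\mapsto\nu(zv)$. The transform of the last term is orthogonal to $(z-x)u\in N_{(t,x)}$. Hence, by (7) and (8),

$$\|(z-x)u\|^2\le\int(|y|+L)^2h^2p_F\,dy\le Cm.$$

It follows that $\kappa_t(x)\le Cr\,\kappa_{(t,x)}(x)$.

Second, let $|t|=2m$, and let $t'$ be obtained by replacing $t_1$ by $t_1'$. Multiplication by $(z-t_1')/(z-t_1)$ maps $N_t$ to $N_{t'}$. By Lemma 2, $\kappa_t\le(1+|t_1-t_1'|/r)\kappa_{t'}$.

Now let $R=\sum_j1/\{w_j(z-\theta_j)\}$. It has one zero $\xi_j$ in each interval $(\theta_j,\theta_{j+1})$. Put $t=(\xi_1,\xi_1,\dots,\xi_{m-1},\xi_{m-1})$. The list $(t,x,x)$ can be moved to $(\theta_1,\theta_1,\dots,\theta_m,\theta_m)$ with total displacement at most $4L$. The two properties and Lemma 3 thus give $\kappa_t\le Cr^2f$ on $I$. Since $\pi_tf=\omega R^2/S^2$, (4) yields

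$$\int\pi_t\kappa_t\,dF\le Cr^2/S.$$

By (V2), $N_t^\perp$ is a Chebyshev space of dimension $2m-2$. Let $F'$ be a positive measure with at most $m-1$ atoms that agrees with $F$ on it. Then $u=u_{F-F'}$ belongs to $N_t$. The negative part of $F-F'$ has at most $m-1$ atoms, so (V1) shows that $u\ge0$. Therefore

$$\|u\|^2=\int u\,d(F-F')\le\int u\,dF\le C\|u\|r^2/S.$$

The $L^2$ distance between $\sqrt{p_*}$ and $\sqrt{p_{F'}}$ is at most $\|F^*-F\|_F+\|u\|$. Normalizing $F'$ at most doubles this distance. The inequality of Jia, Polyanskiy and Wu completes the proof. □

Let $P_n$ be the empirical measure, $P$ the law of $Y_1$, and $Z_n=P_n-P$. Put

$$d=\Bigl\lceil\frac{\log n}{\log\log n}\Bigr\rceil,\qquad\eta^2=\frac{\log n}{n(\log\log n)^{1/2}},\qquad\lambda=\frac{\log n}{(\log\log n)^{1/4}},\qquad W=W_d.$$

Then $d\ll n\eta^2\ll\lambda\ll\log n$, $C^d=n^{o(1)}$ and $d^d=n^{1+o(1)}$. In what follows $n$ is large.

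Call $\nu$ *tame* if $|\nu(z^j)|\le n^2(L+1)^j$ for all $j\ge0$. A signed measure on $I$ of total variation at most $n^2$ is tame. So is any $\nu\in T_t$ with $|t|\le2d+1$ and $\|\nu\|_F\le1$, since Newton's formula gives $|\nu(z^j)|\le(2\sqrt d)^{2d}(L+1)^j$.

We now truncate a power series, as in the entropy bounds of Ghosal and van der Vaart (2001). Write $E_y(z)=\sum_jh_j(y)z^j$. Then $h_j$ is a polynomial of degree $j$, $h_j'=h_{j-1}$ and $|h_j|\le Wd^{-j/2}$. Formula (2) applies to polynomials for any distribution $F$ on $I$. It gives $|\nu(z^j)|\le(3\sqrt d)^j\|\nu\|_F$ for $j<8d$.

For tame $\nu$, the terms of $p_\nu/\phi=\sum_j\nu(z^j)h_j$ with $j\ge8d$ sum to at most $W/n$ in absolute value, and so do their derivatives. Hence

$$|p_\nu/\phi|+|(p_\nu/\phi)'|\le W^C(\|\nu\|_F+1/n)\qquad\text{for tame }\nu.\tag{14}$$

The functions $(p_F/\phi)^{\pm1}$ and their derivatives are also bounded by $W^C$. Fix $C_1$ larger than the finitely many exponents that arise below from products of these bounds.

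**LEMMA 7.** *There are events $\Omega_n$, with probability tending to 1, on which the following hold.*

(i) *$|Z_n\psi|\le n^{-2/5}$ for every continuously differentiable $\psi$ with $|\psi'|\le W^{C_1}$.*

(ii) *$|Z_n(p_\nu/p_F)|\le\eta+\frac14\|F^*-F\|_F$ for every distribution $F$ on $I$ and every tame $\nu$ with $\|\nu\|_F\le1$.*

(iii) *$l_n(F)-l_n(F^*)\le n\eta^2+1$ for every distribution $F$ on $I$.*

PROOF. Let $H_n$ and $H$ be the distribution functions of $P_n$ and $P$. For $\psi$ as in (i), $|Z_n\psi|\le\int W^{C_1}|H_n-H|\,dy$. This integral has expectation at most $n^{-1/2+o(1)}$, so Markov's inequality gives (i).

Consider the space of functions $Q\phi/p_*$, where $Q$ is a polynomial of degree less than $8d$, with the norm of $L^2(P)$. The squared norm of $Z_n$ on this space has expectation at most $8d/n=o(\eta^2)$. Let $\Omega_n$ be the event that (i) holds and that this norm is at most $\eta/4$. On $\Omega_n$ the truncation above gives

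$$|Z_n(p_\nu/p_*)|\le\tfrac14\eta\|\nu\|_{F^*}+1/n\qquad\text{for tame }\nu.\tag{15}$$

For (ii), put $\chi=\|F^*-F\|_F$ and $\rho=p_*/p_F$. If $\chi\ge n^{-1/5}$, the claim follows from (i) and (14). Otherwise (14) bounds $\rho-1$ and its derivative by $W^Cn^{-1/5}$. Then (i) gives $|Z_n((\rho-1)p_\nu/p_*)|\le n^{-3/5}$. Also, by (7),

$$\|\nu\|_{F^*}^2-\|\nu\|_F^2=\int(1-\rho)p_\nu^2/p_*\,dy=o(1).$$

Since $p_\nu/p_F=\rho\,p_\nu/p_*$, (ii) follows from (15).

For (iii), let $F$ maximize $l_n$ over all distributions on $I$. Then $P_n\rho\le1$, so $\chi^2=P(\rho-1)\le-Z_n(\rho-1)$. Either $\chi<1/n$, or (ii) applies to $(F^*-F)/\chi$. In both cases $\chi\le2\eta$. By (14), $\|F-F^*\|_{F^*}^2\le\chi^2+n^{o(1)}\eta^3\le5\eta^2$. Finally, $l_n(F)-l_n(F^*)\le nZ_n(p_{F-F^*}/p_*)$, and (15) applies. □

Put $D_{n,F}(x)=P_n\{p(\cdot,x)/p_F\}-1$. A finite distribution $F$ on $I$ is *critical* if, at each support point $\theta_j$,

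$$D_{n,F}(\theta_j)=0\quad\text{and}\quad(x-\theta_j)D_{n,F}'(\theta_j)\le0\ \text{ for all }x\in I.$$

These are the likelihood equations, with the usual inequalities at the endpoints. They also characterize the fixed points of the EM algorithm.

**THEOREM 3.** *Consider unit-variance normal mixtures with means restricted to a compact interval $I$ carrying $F^*$, and let the penalty satisfy (1). With probability tending to 1, the following holds for $m=\hat m_n$, and simultaneously for all $m$ with $C_0L^2\le m\le\hat m_n$. There is exactly one critical distribution with $m$ components, and it is the only local maximizer of $l_n$ on $\mathcal F_m$.*

PROOF. (i) *Reduction.* Let $M$ be the least $m$ with $K_m\le\lambda/n$. Then $M\le m^*$. Also $M\le d$, because (10) and the inequality $K(F^*,F)\le\|F^*-F\|_F^2$ give $K_d\le n^{-2+o(1)}$.

The variable $X=l_n(F^*)-l_n(F_M^*)$ satisfies $EX\le\lambda$ and $Ee^{-X}=1$, so $X=O_P(\lambda)$. By Lemma 7(iii), $\sup_Fl_n(F)-l_n(\hat F_M)=o_P(\log n)$. Hence $\hat m_n\le M$ with probability tending to 1. Moreover $\liminf\hat m_n\ge m^*$ almost surely [Leroux (1992), Theorem 4].

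A local maximizer on $\mathcal F_m$ with fewer than $m$ components has $D_{n,F}\le0$ on $I$. By concavity it maximizes $l_n$ over all distributions, which forces $\hat m_n<m$. So for $m\le\hat m_n$ every local maximizer, including $\hat F_m$, is critical with $m$ components.

It therefore suffices to show that, on $\Omega_n$, there is at most one critical distribution with $m$ components when $C_0L^2\le m\le M$ or $m=m^*<\infty$.

(ii) *Bounds at a critical distribution.* Let $F$ be critical with $m\le d$ components. Put $\chi=\|F^*-F\|_F$ and $\gamma=\eta+\chi/4$. Let $\tau_x$ be the orthogonal projection of $\delta_x$ on $T_F$. Then $\|\delta_x-\tau_x\|=\pi(x)^2\kappa_F(x)$, and

$$\tau_x(u)=\sum_j\{A_j(x)u'(\theta_j)+B_j(x)u(\theta_j)\},$$

where $A_j,B_j\in N_F^\perp$ are the fundamental functions of Hermite interpolation.

The function $A_j$ has $2m-1$ prescribed zeros and, by (V2), no others. It therefore has the sign of $x-\theta_j$. Criticality now gives $\tau_x(D_{n,F})\le0$ for $x\in I$. The projection of $F^*-F$ on $T_F$ is $\tau=\int\tau_x\,dF^*(x)-F$, so $\tau(D_{n,F})\le0$ as well.

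For any $\nu$,

$$\nu(D_{n,F})=\langle\nu,F^*-F\rangle+Z_n(p_\nu/p_F).$$

Apply this to $\tau$ and to $\delta_x-\tau_x$, and use (14) and Lemma 7. We obtain

$$\|\tau\|\le\min(\gamma,n^{-2/5}),\qquad D_{n,F}\le(\chi+\gamma)\pi^2\kappa_F\ \text{ on }I,\qquad\chi\le\gamma+\int\pi^2\kappa_F\,dF^*.\tag{16}$$

The last bound is the triangle inequality for $F^*-F=\tau+\int(\delta_x-\tau_x)\,dF^*$.

(iii) *Large $m$.* Let $m_1\le m\le M$, where $m_1$ is a large constant depending on $L$. By (16) and Lemma 3, $\frac34\chi\le\eta+2\int\omega\,dF^*$. Lemmas 4(i) and 2(ii) then give

$$\chi\le4\eta+8L^2/S,\qquad\chi\le2\eta+3(L/r)^{2m}.\tag{17}$$

Since $m-1<M$, Lemma 6 yields

$$(\lambda/n)^{1/2}<K_{m-1}^{1/2}\le C(\eta+r^2/S).$$

Because $n\eta^2=o(\lambda)$, it follows that $\eta S/r^2\to0$, uniformly in $m$ and $F$.

By (16) and (17), $D_{n,F}\le C(\eta+1/S)\omega$ on $I$. So, for large $m_1$ and $n$, Lemma 4(ii) gives

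$$\int D_{n,F}\,dG\le\frac{C(\eta S+1)}{r^2}\|G-F\|_F^2\le\frac1{10}\|G-F\|_F^2\qquad\text{for }G\in\mathcal F_m.$$

Suppose $G\ne F$ is also critical with $m$ components. By (9), the second bound in (17) and the relation $C^d\eta\to0$, inequality (6) holds for $F$ and $G$. Let $\nu$ be a multiple of $G-F$ with $\|\nu\|_F^2+\|\nu\|_G^2=1$. The empirical version of (5), together with (14) and Lemma 7(i), gives

$$\frac1{10}\ge P_n\Bigl(\frac{p_\nu^2}{p_Fp_G}\Bigr)\ge\frac18-n^{-2/5}.$$

This is a contradiction for large $n$.

(iv) *The remaining values of $m$.* Finitely many values remain. Fix one, so that either $C_0L^2\le m\le m^*$ or $m=m^*$. Take any samples in $\Omega_n$ and any critical distributions $F_n$ with $m$ components. Along a subsequence their weights and support points converge. Let $F$ be the limit distribution and $t$ the limit of the doubled lists of support points.

The function $D_{F_n}-u_\tau$, with $\tau$ as in (ii), belongs to $N_{F_n}$. By (2) and (16), $u_\tau\to0$ locally uniformly in the complex plane. Hence $D_F$ is divisible by $\pi_t$. By Lemma 1(i), $F$ has $m$ components and is stationary. Theorem 1, or the first paragraph of its proof if $m=m^*$, gives $F=F_m^*$.

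All critical distributions with $m$ components thus lie, for large $n$, in any given small ball about the parameters of $F_m^*$. The population Hessian is nonsingular at the center, and the Hessian of $l_n/n$ converges uniformly on the ball by Lemma 7(i). So $l_n$ is strictly concave there. A critical distribution maximizes $l_n$ over the convex part of the ball where all $\theta_j\in I$, and is therefore unique. □

The constant $C_0$ produced by our proof is large, whereas Theorem 2 shows only that it is at least $1/2$. The order of the Poisson threshold has not been determined. Theorem 3 does not cover Poisson mixtures, unrestricted means or AIC. It would also be interesting to know whether, as for quantizers, a log-concave mixing density makes $F_m^*$ unique for every $m$.
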